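# Near-Optimal Regret in Polynomial Time for Sequential Linear Bandits with Mixed Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for representation learning in sequential bandits usually need one representation to persist over many consecutive tasks. Qin et al. (2021) asked what can be achieved when tasks from different representations are mixed. We study $S$ linear bandits of $N$ rounds each, whose coefficients arrive unlabeled and in adversarial order from $M$ unknown subspaces of dimension $r$. The subspaces may overlap arbitrarily, and the tasks need not be diverse. For every fixed $\kappa>0$, we give a polynomial-time algorithm whose regret per task, for large $N$ and $S$, is $\tilde O((\sqrt{Mr}+r^{1+\kappa})\sqrt N)$. In dimension at least $Mr$, even an agent that knows all the subspaces and has unlimited computation must pay $\Omega((\sqrt{Mr}+r)\sqrt N)$. Our rate is therefore optimal up to logarithms when $M\ge r^{1+2\kappa}$, and within $\tilde O(r^\kappa)$ of optimal otherwise. Earlier efficient algorithms give $\tilde O(Mr\sqrt N)$.

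## 1. Introduction and Problem Setup

An agent that has solved many related tasks should solve the next one faster. For linear bandits, knowing an $r$-dimensional subspace that contains the task lowers the regret from $d\sqrt N$ to $r\sqrt N$. Qin et al. (2021) studied how to keep this gain when the subspace changes. They require each subspace to last for many tasks, to be spanned evenly by them, and to differ detectably from its predecessor. They leave open the case of mixed sequences.

Mixing creates two difficulties. The agent must discover, within every task, which representation is active. It must also learn the representations from tasks that nobody has grouped, which resembles worst-case subspace clustering. We show that the clustering can be avoided. Past tasks can be organized into an index that adaptive probing searches, up to logarithms, at the worst-case cost of searching the true subspaces.

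**Related Work.** Yang et al. (2021) analyzed linear bandits with one shared subspace, and Qin et al. (2021, 2022) treated subspaces that change between long blocks of tasks. Duong et al. (2024) removed task diversity for one subspace. Duong et al. (2026) did so in polynomial time, with regret $\tilde O(Sr\sqrt N+d(SN)^{2/3}+Sd^2+Nr)$. Their result applies to a mixed sequence by treating the sum of all the subspaces as one representation. This gives the leading term $SMr\sqrt N$, the best published efficient guarantee that we know for this setting. Appendix A discusses further work and credits the techniques we use.

**Problem Setup.** The agent plays tasks $\theta_1,\dots,\theta_S\in\mathbb R^d$ for $N$ rounds each, and $T=SN$. In round $t$ it chooses $x_t\in\mathcal A$ and observes $y_t=x_t^\top\theta_{s(t)}+\eta_t$, where $s(t)=\lceil t/N\rceil$. The noise is i.i.d., centered and $1$-sub-Gaussian. The regret is

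$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A}x^\top\theta_{s(t)}-x_t^\top\theta_{s(t)}\Big).$$

We take $\mathcal A$ to be the unit ball and assume $\phi\le\|\theta_s\|\le1$ for a constant $\phi>0$. A well-conditioned ellipsoid reduces to this case by a linear change of variables. As in Qin et al. (2022) and Duong et al. (2024, 2026), the agent knows when a new task starts. It also knows $S,N,r$ and $M$. Appendix E removes the need to know $M$.

**Assumption 1 (Mixed Representations).** *There are subspaces $V_1,\dots,V_M$ of dimension at most $r\le d$ such that every $\theta_s$ lies in at least one of them.*

The agent knows neither the subspaces nor which one contains the current task. Each task may be chosen by an adversary who has watched all earlier tasks being played.

**Contributions.** For every integer $k\ge2$, our algorithm satisfies

$$\mathbb ER_T=\tilde O\Big(\underbrace{S\sqrt{MrN}}_{\text{recognition}}+\underbrace{SrM^{1/k}\sqrt N}_{\text{transfer}}+\underbrace{d\sqrt{M(2\bar r)^kSN}+Sd^2}_{\text{learning}}\Big),\tag{1}$$

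where $\bar r=\lceil4r\ln(1+N)\rceil$. It runs in polynomial time for fixed $k$. Efficiency costs a factor $M^{1/k}$ in the transfer term, but only logarithms in the recognition term. Recognition dominates when there are many representations, and a lower bound shows that its cost is unavoidable.

Throughout, $\tilde O$ hides constants depending on $\phi$ and a fixed power of $k\ln(2dT)$. We write $P_A$ for the orthogonal projection onto $A$, and $P_A^\perp=I-P_A$.

## 2. Indexed Representation Learning and Transfer Algorithm

Our algorithm, IRLT, keeps two memories. A *library* holds many small subspaces that together cover most tasks. An *index* holds larger subspaces and can be searched with few rounds. The agent uses the index to find a subspace near the current task, and consults the library only inside that subspace.

Let $c_0,c_1,c_2$ be sufficiently large absolute integer constants, and set

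$$\ell=\lceil c_0k\ln(2dT)\rceil,\qquad L=2\ell+2,\qquad G=\sqrt{Mr}+rM^{1/k},$$

$$n_{\rm ind}=20M\bar r^2(L+1),\qquad n_{\rm lib}=M(2\bar r)^k(L+1),$$

$$b_{\rm ind}=n_{\rm ind}^{1/2}=\tilde O(r\sqrt M),\qquad b_{\rm lib}=n_{\rm lib}^{1/k},\qquad \Gamma=3Lb_{\rm lib}=\tilde O(rM^{1/k}).$$

The target accuracy $\epsilon$ is given by

$$\epsilon^2=\frac G{\sqrt N}+d\sqrt{\frac{n_{\rm lib}}T}+\frac{\ell^{c_1}(G^2+d^2)}N.\tag{2}$$

If $\epsilon>1$, the agent plays arbitrarily. We assume $\epsilon\le1$ below.

To *measure a vector $x$ to accuracy $\alpha$*, the agent plays $x$ for $\lceil2\ell/\alpha^2\rceil$ rounds and averages the rewards. To measure a subspace $A$, it measures each vector of an orthonormal basis. This yields an estimate of $P_A\theta$, where $\theta$ is the current task.

**Representation Learning.** RepL measures $\mathbb R^d$ to accuracy $\epsilon/(4\sqrt{d+\bar r})$ and returns an estimate $z$. It takes $\tilde O(d^2/\epsilon^2)$ rounds, so it must be called rarely.

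Estimates are stored in trees. A tree has $j$ levels and a parameter $b\ge1$. Its nodes are increasing tuples $\nu$ of indices of stored vectors, with length $|\nu|\le j-1$, and each node carries a subspace $H_\nu$. Initially there is only the root $\emptyset$, with $H_\emptyset=\{0\}$. A tree with $b^j$ stored vectors is *full* and accepts no more.

> **Algorithm 1: Storing the $i$-th vector $z_i$ in a tree**
>
> 1. At every node $\nu$, let $u_i^\nu$ be the unit vector along $P_{H_\nu}^\perp z_i$, or zero if this residual vanishes.
> 2. Set $w_i^\emptyset=1$ and $w_i^{(\nu,p)}=w_i^\nu\langle u_p^\nu,u_i^\nu\rangle^2$.
> 3. At every node $\nu$, independently with probability $q_i^\nu=w_i^\nu b^{|\nu|+1-j}$, replace $H_\nu$ by $H_\nu+\operatorname{span}(z_i)$.
> 4. Give every previously existing node with $|\nu|<j-1$ a child $(\nu,i)$, with subspace $\{0\}$.

A child $(\nu,p)$ thus favors later vectors whose residuals correlate with that of $z_p$.

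**The Library and the Index.** The library is a tree with $(j,b)=(k,b_{\rm lib})$. A vector is *familiar to the library* if it is within $3\epsilon$ of one of its subspaces.

The index is a separate tree with $(j,b)=(2,b_{\rm ind})$. Write $H$ for its root subspace, $H_p$ for its leaf subspaces, and $u_p=u_p^\emptyset$. For $z\notin H$, define

$$a_p(z)=\frac{\langle u_p,P_H^\perp z\rangle^2}{\|P_H^\perp z\|^2},\qquad \mathcal P(z)=\Big\{p:\ a_p(z)\ge\frac1{2\bar r},\ \operatorname{dist}(z,H_p)\le3\epsilon\Big\}.$$

A vector $z$ is *familiar to the index* if $\operatorname{dist}(z,H)\le3\epsilon$, or if both

$$\text{(i) }\sum_pa_p(z)\le2Lb_{\rm ind}\qquad\text{and}\qquad\text{(ii) }\sum_{p\in\mathcal P(z)}a_p(z)\ge\bar r.$$

Condition (ii) says that useful leaves are plentiful, so a small random sample contains one. Condition (i) limits how many other leaves can look equally promising.

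**Outlier Detection.** The following test decides whether the task has a sizable component in a given subspace. Its cost is linear in the dimension, whereas estimating that component has quadratic cost.

> **Algorithm 2: $\mathrm{OD}(A,\Delta)$**
>
> Let $m=\dim A$, and stay silent if $m=0$. Let $E$ be an orthonormal basis matrix of $A$. For $c_2\ell$ independent uniform $\sigma\in\{\pm1\}^m$, measure $E\sigma/\sqrt m$ to accuracy $\Delta/(10\sqrt m)$. *Fire* if $\sqrt m$ times the root mean square of the results exceeds $1.5\Delta$.

**Representation Transfer.** The *levels* are the values $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge1/(4\bar r)$. Let $J$ be their number, and put

$$\pi_\gamma=\min\{1,2J\ell\gamma/\bar r\},\qquad K=\lceil72J\ell Lb_{\rm ind}/\bar r+\ell\rceil=\tilde O(\sqrt M).$$

> **Algorithm 3: RepT**
>
> 1. *Screen.* At each level $\gamma$, sample every leaf $p$ of the index independently with probability $\pi_\gamma$. For each sampled $p$, measure $P_H^\perp u_p$ to accuracy $\epsilon\sqrt\gamma/2$. Keep up to $K$ leaves with the largest absolute results. The shortlist consists of $H$ and the subspaces $H_p$ kept at any level.
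> 2. *Merge.* Start with $W=\{0\}$. For $\Delta=2^t\epsilon$, $t=\lceil\log_2(1/\epsilon)\rceil,\dots,0$, pass through the shortlist. Replace $W$ by $W+H'$ whenever $\mathrm{OD}((W+H')\cap W^\perp,\Delta)$ fires for the current entry $H'$. End a pass early after 80 merges.
> 3. *Select.* Measure $W$ twice to accuracy $\epsilon\Gamma^{-1/4}$, obtaining $y,y'$. Among the projected library subspaces $P_WH_\nu$, choose $F$ to maximize $y^\top P_Fy'$.
> 4. *Estimate.* Measure $F$ to accuracy $\epsilon/\sqrt\Gamma$, obtaining $\hat\theta$.

**The Main Algorithm: IRLT.** Checking every task at accuracy $\epsilon$ would put $d$ into the leading term. IRLT instead checks at a random accuracy.

> **Algorithm 4: IRLT, one task**
>
> 1. Run RepT to obtain $F$ and $\hat\theta$.
> 2. Draw $U$ uniformly from $(0,1)$, set $\Delta^2=\max\{81\epsilon^2,\,Ud/(N\epsilon^2)\}$, and run $\mathrm{OD}(F^\perp,\Delta)$.
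> 3. If it fires, run RepL and set $\hat\theta=z$. Store $z$ in each tree to which it is not familiar.
> 4. Play an action maximizing $x^\top\hat\theta$ until the task ends.

If the task ends during Steps 1–3, the remaining steps are abandoned.

**Theorem 1 (Upper bound for the regret).** *Under Assumption 1, IRLT satisfies (1) for every $k\ge2$. It uses $\operatorname{poly}(d,T)\,n_{\rm lib}^k$ arithmetic operations, which is polynomial in $d,M,r,T$ for fixed $k$.*

The first two terms of (1) dominate once $N\ge d^4/G^2$ and $S\ge d^2n_{\rm lib}/G^2$. Let $k\ge3$. If $M\ge r^{k/(k-2)}$, then $rM^{1/k}\le\sqrt{Mr}$. Otherwise $rM^{1/k}\le r^{1+1/(k-2)}$. Taking $k=2+\lceil1/\kappa\rceil$ gives the rate in the abstract.

**Lower bound.** The recognition term cannot be improved even if the subspaces are revealed.

**Theorem 2 (Lower bound for the regret).** *Let $r\ge2$, $d\ge Mr$ and $N\ge Mr+r^2$, with $Mr$ above an absolute constant. Let $\phi=1/2$ and let the noise be standard Gaussian. There are subspaces $V_1,\dots,V_M$ and an i.i.d. task distribution on their union for which every algorithm, even one that knows them, has*

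$$\mathbb ER_T=\Omega\big(S(\sqrt{Mr}+r)\sqrt N\big).$$

## 3. Conclusions and Future Work

Representations can be transferred efficiently across a mixed sequence without persistence, separation or diversity. For $r^{1+2\kappa}\le M\le d/r$, the leading term of the regret is minimax optimal up to logarithms.

Three questions remain. For smaller $M$, a factor of at most $r^\kappa$ separates the bounds. Choosing $k$ of order $\ln M$ removes it, but makes the running time and learning term quasi-polynomial. We also do not claim that the learning terms in (1) are tight. Finally, Qin et al. (2021) detect task switches under a separation assumption, whereas we assume that they are announced.

# Appendix

## A. Extended Literature Review

Khosravi and Huo (2026) study bandits whose subspace is constant on unknown segments, so they too rely on persistence. Efficient subspace clustering usually needs geometric or distributional conditions (Soltanolkotabi and Candès, 2012) or smoothed data (Bhaskara et al., 2019). Hardt and Moitra (2013) give evidence that recovering a subspace containing less than an $r/d$ fraction of the points is hard. Gao et al. (2025) give worst-case guarantees for one subspace containing most of the points.

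Our proofs borrow several ideas.

- The division into RepL and RepT, and random probing of an orthogonal complement, come from Qin et al. (2021). The use of curvature comes from Rusmevichientong and Tsitsiklis (2010).
- Taking spans of random samples goes back to Fischler and Bolles (1981). Enumerating a few points and restricting to their common neighbors is the log-density method (Bhaskara et al., 2010; Chlamtáč et al., 2017). Reweighting by products of squared linear forms appears in Barak et al. (2015).
- Lemma 2 extends the bound of Welch (1974) to residuals against a growing subspace. It uses the log-determinant potential of online regression (Vovk, 2001; Azoury and Warmuth, 2001) and the be-the-leader inequality (Kalai and Vempala, 2005). Yang et al. (2022) use the same potential to count representation updates.
- Trading sampling rate against accuracy is in the spirit of precision sampling (Andoni et al., 2011).
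- Theorem 2 uses standard change-of-measure and Gaussian-prior arguments (Lattimore and Szepesvári, 2020; Rusmevichientong and Tsitsiklis, 2010).

## B. Instrumental Lemmas

**Lemma 1 (Concentration).** *Each statement below holds with probability at least $1-2e^{-\ell}$.*

*(a) If $\xi$ is the error of a measurement to accuracy $\alpha$, and $x$ is independent of its noise, then $|x^\top\xi|\le\alpha\|x\|$.*

*(b) Let $\chi_i$ be Bernoulli variables with conditional means $q_i$, and let $a_i\in[0,1]$, where $q_i,a_i$ are determined before $\chi_i$ is drawn. Then all partial sums satisfy*

$$\sum\chi_i\le2\sum q_i+\ell,\qquad \sum a_iq_i\le2\sum a_i\chi_i+2\ell.$$

*(c) For fixed $v$, the root mean square of $\sigma^\top v$ over $c_2\ell$ independent uniform sign vectors lies in $[0.9\|v\|,1.1\|v\|]$.*

**Proof.** In (a), $x^\top\xi$ is sub-Gaussian with variance proxy at most $\alpha^2\|x\|^2/(2\ell)$. In (b), the exponentials of $\sum(\chi_i-2q_i)$ and $\sum a_i(q_i/2-\chi_i)$ are supermartingales, because $e-1\le2$ and $1-e^{-a}\ge a/2$ on $[0,1]$. Apply Ville's maximal inequality. Part (c) is Bernstein's inequality for the sub-exponential variables $(\sigma^\top v)^2$, whose mean is $\|v\|^2$ (Vershynin, 2018, Section 2.8). ■

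At the start of each task, reserve a fresh block of noise variables for RepL. Since the noise is i.i.d., this does not change the law of the process. It defines the output $z$ of RepL even when RepL is not called. The randomness used by RepT is independent of this block. Lemma 1(a) gives

$$\|z-\theta\|\le\epsilon,\qquad |\langle P_H^\perp u_p,z-\theta\rangle|\le\frac{\epsilon}{4\sqrt{\bar r}}\quad\text{for every leaf }p\text{ of the index}.\tag{B.1}$$

A tree stores at most $S$ vectors and has at most $(S+1)^{k-1}$ nodes. Hence the analysis invokes Lemma 1 at most $(2dT)^{O(k)}$ times. For large $c_0$, all these invocations succeed on an event $\mathcal G$ of probability at least $1-1/T$. Appendices C and D argue on $\mathcal G$.

**Lemma 2 (Correlation of residuals).** *Let $\dim V\le r$, and let $H_1\subseteq H_2\subseteq\cdots$ be a finite chain of subspaces. Suppose that each $z_i$ is within $\epsilon$ of the unit ball of $V$, and that $\operatorname{dist}(z_i,H_i)\ge3\epsilon$. Let $u_i$ be the unit vector along $P_{H_i}^\perp z_i$. For weights $w_i\in[0,1]$ with sum $\omega$,*

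$$\frac{\omega^2}{\bar r}\le\omega+2\sum_{p<i}w_pw_i\langle u_p,u_i\rangle^2.\tag{B.2}$$

*In particular, if $\sum_{i>p}w_i\langle u_p,u_i\rangle^2\le X$ for all $p$, then $\omega\le\bar r(2X+1)$.*

**Proof.** We construct a matrix $Y$ with $\|Y\|_F^2\le\bar r/4$ and $u_i^\top Yu_i\ge1/2$ for all $i$.

Choose orthonormal coordinates in which every $H_i^\perp$ is spanned by an initial segment of the coordinates. Let $\beta_1^\top,\dots,\beta_d^\top$ be the rows of an orthonormal basis matrix of $V$, and put $C_s=\epsilon^2I+\sum_{t\le s}\beta_t\beta_t^\top$. Define the lower triangular matrix $Y$ by $Y_{st}=\beta_s^\top C_s^{-1}\beta_t$ for $t\le s$. The squared norm of row $s$ is at most

$$\beta_s^\top C_s^{-1}\beta_s=1-\frac{\det C_{s-1}}{\det C_s}\le\ln\frac{\det C_s}{\det C_{s-1}}.$$

Since $C_d=(1+\epsilon^2)I$ and $\epsilon^2\ge1/N$, summing gives $\|Y\|_F^2\le r\ln(1+\epsilon^{-2})\le\bar r/4$.

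Fix $i$, and write $z=z_i$, with coordinates $z(t)$. Let

$$\Phi_s=\min_\alpha\Big\{\epsilon^2\|\alpha\|^2+\sum_{t\le s}(z(t)-\beta_t^\top\alpha)^2\Big\}.$$

The minimizer is $\alpha_s=C_s^{-1}\sum_{t\le s}\beta_tz(t)$, so $\beta_s^\top\alpha_s=(Yz)(s)$. Thus $\Phi_s\ge\Phi_{s-1}+(z(s)-(Yz)(s))^2$. The hypothesis on $z$ gives $\Phi_d\le2\epsilon^2$, and therefore $\|z-Yz\|\le\sqrt2\epsilon$.

The residual $v=P_{H_i}^\perp z$ keeps an initial segment of the coordinates of $z$. Because $Y$ is lower triangular,

$$v^\top Yv=v^\top Yz\ge\|v\|^2-\sqrt2\epsilon\|v\|\ge\|v\|^2/2.$$

This completes the construction.

Now let $Z=\sum_iw_iu_iu_i^\top$. Then $\omega/2\le\langle Y,Z\rangle\le\|Y\|_F\|Z\|_F$, so $\|Z\|_F^2\ge\omega^2/\bar r$. Expanding $\|Z\|_F^2$ and using $w_i^2\le w_i$ proves (B.2). Under the last hypothesis, its right side is at most $\omega(1+2X)$. ■

## C. Supporting Results for RepL

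**Lemma 3 (Size of the subspaces).** *In either tree, every node $\nu$ and every vector $p$ processed by it satisfy*

$$\sum_{i>p}q_i^\nu\langle u_p^\nu,u_i^\nu\rangle^2\le L,\qquad \dim H_\nu\le3Lb.\tag{C.1}$$

**Proof.** Let $\chi_i$ indicate that $z_i$ is added to $H_\nu$. The nonzero $u_i^\nu$ with $\chi_i=1$ are orthonormal, since they are produced by Gram–Schmidt. Bessel's inequality gives $\sum_{i>p}\chi_i\langle u_p^\nu,u_i^\nu\rangle^2\le1$. Lemma 1(b) now gives the first claim.

At the root, $\sum_iq_i^\emptyset\le b^jb^{1-j}=b$. At a child, $q_i^{(\nu,p)}=b\,q_i^\nu\langle u_p^\nu,u_i^\nu\rangle^2$, so these probabilities sum to at most $Lb$. Lemma 1(b) gives $\dim H_\nu\le2Lb+\ell\le3Lb$. ■

**Lemma 4 (Library updates).** *The library stores fewer than $n_{\rm lib}$ vectors.*

**Proof.** Fix $V_m$, and let $I$ index the stored vectors that come from tasks in $V_m$. Each of them is within $\epsilon$ of the unit ball of $V_m$. On arrival, each was more than $3\epsilon$ from every library subspace. Lemma 2 therefore applies to them at every node.

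Let $\omega_\nu$ be the sum of $w_i^\nu$ over the $i\in I$ processed by $\nu$. At depth $k-1$ we have $q_i^\nu=w_i^\nu$, so (C.1) and Lemma 2 give $\omega_\nu+1\le2\bar r(L+1)$. At any other node, the definition of the children's weights and Lemma 2 give

$$\omega_\nu+1\le2\bar r\big(\max_p\omega_{(\nu,p)}+1\big),$$

where an empty maximum is zero. By induction, $|I|+1\le(2\bar r)^k(L+1)$. Sum over $m$. ■

**Lemma 5 (Index updates).** *The index stores fewer than $n_{\rm ind}$ vectors.*

**Proof.** Suppose that it stores $n$ vectors, and put $a_{pi}=\langle u_p,u_i\rangle^2$. All conditions on $z_i$ refer to its arrival time. Each stored vector is more than $3\epsilon$ from the root subspace and violates (i) or (ii).

At the root $q_i^\emptyset=1/b_{\rm ind}$, so (C.1) gives $\sum_{p<i}a_{pi}\le nLb_{\rm ind}$. Hence at most $n/2$ vectors violate (i).

Fix $V_m$, and let $I$ index its stored vectors that violate (ii). Every pair $p<i$ in $I$ belongs to one of three classes, whose contributions to $\sum a_{pi}$ we bound in turn.

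1. Pairs with $a_{pi}<1/(2\bar r)$ contribute at most $|I|^2/(4\bar r)$.
2. Pairs with $p\in\mathcal P(z_i)$ contribute at most $\bar r|I|$, because (ii) fails.
3. The remaining pairs have $\operatorname{dist}(z_i,H_p)>3\epsilon$. Fix $p$, and apply Lemma 2 to these $z_i$ at leaf $p$. There $w_i^{(p)}=q_i^{(p)}=a_{pi}$, so (C.1) bounds their total weight by $\bar r(2L+1)$. The class contributes at most $\bar r(2L+1)|I|$.

Applying (B.2) at the root, with unit weights, yields

$$\frac{|I|^2}{\bar r}\le|I|+\frac{|I|^2}{2\bar r}+4\bar r(L+1)|I|.$$

Thus $|I|\le2\bar r+8\bar r^2(L+1)<10\bar r^2(L+1)$. Summing over $m$ gives $n/2<10M\bar r^2(L+1)$. ■

## D. Supporting Results for RepT

**Lemma 6 (Outlier detection).** *$\mathrm{OD}(A,\Delta)$ is silent if $\|P_A\theta\|\le\Delta$, and fires if $\|P_A\theta\|\ge2\Delta$. It takes $\tilde O(1+\dim A/\Delta^2)$ rounds.*

**Proof.** By Lemma 1(a,c) and the triangle inequality, its statistic differs from $\|P_A\theta\|$ by at most $0.1\|P_A\theta\|+0.1\Delta$. The statistic is at most $1.2\Delta$ in the first case and at least $1.7\Delta$ in the second. The round count follows from the definition. ■

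**Lemma 7 (Cost of transfer).** *RepT takes $\tilde O(G^2/\epsilon^2)$ rounds on every task, and $\|\hat\theta-P_F\theta\|\le\epsilon$.*

**Proof.** At level $\gamma$, screening samples at most $2n_{\rm ind}\pi_\gamma+\ell$ leaves by Lemma 1(b). Each takes $\tilde O(1/(\gamma\epsilon^2))$ rounds. Since $\gamma\ge1/(4\bar r)$, the total is

$$\tilde O\big((n_{\rm ind}/\bar r+\bar r)/\epsilon^2\big)=\tilde O(Mr/\epsilon^2).$$

Merging makes $\tilde O(\sqrt M)$ tests. Each is in dimension $\tilde O(r\sqrt M)$ by Lemma 3, so merging also takes $\tilde O(Mr/\epsilon^2)$ rounds.

The cap on merges ensures that $\dim W=\tilde O(r\sqrt M)$. Selection therefore takes $\tilde O(r\sqrt{M\Gamma}/\epsilon^2)$ rounds, and

$$r\sqrt{M\Gamma}=\tilde O\big(\sqrt{Mr}\cdot rM^{1/(2k)}\big)=\tilde O(G^2).$$

Finally, $\dim F\le\Gamma$. Estimation takes $\tilde O(\Gamma^2/\epsilon^2)$ rounds, and its error is at most $\epsilon$ by Lemma 1(a). ■

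**Lemma 8 (Accuracy of screening).** *If $z$ is familiar to the index, then the shortlist contains a subspace $H^*$ with $\operatorname{dist}(\theta,H^*)\le4\epsilon$.*

**Proof.** Let $\varrho=\operatorname{dist}(z,H)$. If $\varrho\le3\epsilon$, take $H^*=H$. Otherwise (i) and (ii) hold. Write $a_p=a_p(z)$.

By (ii), there is a level $\gamma$ at which the $p\in\mathcal P(z)$ with $a_p\in[\gamma,2\gamma)$ have total $a_p$ at least $\bar r/J$. There are at least $\bar r/(2J\gamma)$ such leaves. Either $\pi_\gamma=1$, or the probability of sampling none of them is at most $e^{-\ell}$. We include the event that one is sampled in $\mathcal G$, which adds one event per task to the union bound. Call this leaf $p^*$.

We have $|\langle P_H^\perp u_p,z\rangle|=\varrho\sqrt{a_p}$. By (B.1), the absolute result for any leaf sampled at level $\gamma$ differs from this value by at most

$$\frac{\epsilon\sqrt\gamma}2+\frac\epsilon{4\sqrt{\bar r}}\le\epsilon\sqrt\gamma\le\frac{\varrho\sqrt\gamma}3.$$

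The result for $p^*$ is thus at least $2\varrho\sqrt\gamma/3$. Every leaf ranked at least as high has $a_p\ge\gamma/9$.

By (i), at most $18Lb_{\rm ind}/\gamma$ leaves satisfy $a_p\ge\gamma/9$. By Lemma 1(b), at most $72J\ell Lb_{\rm ind}/\bar r+\ell\le K$ of them are sampled. Hence $p^*$ is kept, and $\operatorname{dist}(\theta,H_{p^*})\le\epsilon+3\epsilon$. ■

**Lemma 9 (Accuracy of transfer).** *If $z$ is familiar to both trees, then $\operatorname{dist}(\theta,F)\le9\epsilon$.*

**Proof.** *Merging.* We show by induction that $\operatorname{dist}(\theta,W)^2\le20\Delta^2$ after the pass at scale $\Delta$. Before this pass, the squared distance is at most $80\Delta^2$. This also holds before the first pass, where $\Delta\ge1$.

By Lemma 6, each merge lowers the squared distance by more than $\Delta^2$. The cap is therefore not reached, and the subspace $H^*$ of Lemma 8 is tested. If it is merged, the distance becomes at most $4\epsilon$. Otherwise, with $A=(W+H^*)\cap W^\perp$ at the time of the test,

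$$\operatorname{dist}(\theta,W)^2=\|P_A\theta\|^2+\operatorname{dist}(\theta,W+H^*)^2\le4\Delta^2+16\epsilon^2.$$

This proves the claim. After the last pass, $\operatorname{dist}(\theta,W)^2\le20\epsilon^2$.

*Selection.* Let $\theta_W=P_W\theta$, and write $e(F')=\operatorname{dist}(\theta_W,F')$ for each candidate $F'$. Familiarity to the library gives a candidate $F^*$ with $e(F^*)\le4\epsilon$, because projections do not increase distances.

Write $y=\theta_W+\xi$ and $y'=\theta_W+\xi'$. For $D=P_{F'}-P_{F^*}$,

$$y^\top Dy'=e(F^*)^2-e(F')^2+(D\theta_W)^\top(\xi+\xi')+(D\xi)^\top\xi'.$$

Let $\alpha=\epsilon\Gamma^{-1/4}$. Since $\|D\theta_W\|\le e(F')+e(F^*)$, Lemma 1(a) bounds the linear term by $2\epsilon(e(F')+4\epsilon)$. Applied to orthonormal bases of $F'$ and $F^*$, it gives $\|D\xi\|\le2\alpha\sqrt\Gamma$. Applied to $\xi'$ conditionally on $\xi$, it then bounds the last term by $2\alpha^2\sqrt\Gamma=2\epsilon^2$.

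These bounds hold for all candidates at once. The chosen $F$ has $y^\top Dy'\ge0$, so $e(F)^2\le26\epsilon^2+2\epsilon e(F)$ and $e(F)\le7\epsilon$. Since $F\subseteq W$, we obtain $\operatorname{dist}(\theta,F)^2\le20\epsilon^2+49\epsilon^2<81\epsilon^2$. ■

## E. Proof of Theorem 1

Each round has regret at most $2$. If $G>\sqrt N$, then $R_T\le2SG\sqrt N$ and we are done. Otherwise $G^2\le G\sqrt N$, so (2) gives

$$T\epsilon^2=\tilde O\big(SG\sqrt N+d\sqrt{n_{\rm lib}T}+Sd^2\big).\tag{E.1}$$

The right side is the bound in (1). This settles the case $\epsilon>1$, so assume $\epsilon\le1$.

On $\mathcal G$, Steps 1–3 of Algorithm 4 take $\tilde O((G^2+d^2)/\epsilon^2)$ rounds. For large $c_1$, this is at most $N$ by (2). Hence no step is abandoned.

*Calls to RepL.* On $\mathcal G$, if the test in Step 2 fires, then $\operatorname{dist}(\theta,F)>\Delta\ge9\epsilon$. By Lemma 9, $z$ is unfamiliar to at least one tree. Neither tree is ever full, by Lemmas 4 and 5, so $z$ is stored. There are therefore at most $n_{\rm ind}+n_{\rm lib}\le6n_{\rm lib}$ calls. Together they take $\tilde O(n_{\rm lib}d^2/\epsilon^2)$ rounds.

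*Other exploration.* RepT takes $\tilde O(SG^2/\epsilon^2)$ rounds in total. The test in Step 2 takes $\tilde O(N\epsilon^2)$ rounds per task in expectation, because

$$\mathbb E\frac d{\Delta^2}\le\mathbb E\min\Big\{\frac d{\epsilon^2},\frac{N\epsilon^2}U\Big\}\le N\epsilon^2\Big(1+\ln^+\frac d{N\epsilon^4}\Big).$$

*Commitment.* For $\hat\theta\ne0$, the regret of one greedy round is

$$\frac{\|\theta\|}2\Big\|\frac{\hat\theta}{\|\hat\theta\|}-\frac\theta{\|\theta\|}\Big\|^2\le\frac2\phi\|\hat\theta-\theta\|^2.$$

The same upper bound holds when $\hat\theta=0$.

In task $s$, let $X_s=\operatorname{dist}(\theta_s,F)$, with $X_s=0$ if RepT is abandoned. Let $\mathcal E_s=\{2\Delta\le X_s\}$. On $\mathcal G$, the event $\mathcal E_s$ forces a call to RepL. Thus $\sum_s\Pr(\mathcal E_s)\le6n_{\rm lib}+1$. Also, on $\mathcal G$ the commitment regret of task $s$ is at most $\frac{2N}\phi(\epsilon^2+X_s^2\mathbf 1_{\mathcal E_s^c})$.

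The variable $U$ is independent of $X_s$. If $X_s\ge18\epsilon$, then

$$\Pr(\mathcal E_s\mid X_s)=\min\{1,N\epsilon^2X_s^2/(4d)\}.$$

Consequently, for every value of $X_s$,

$$NX_s^2\Pr(\mathcal E_s^c\mid X_s)\le324N\epsilon^2+\frac{4d}{\epsilon^2}\Pr(\mathcal E_s\mid X_s).$$

Summing over tasks bounds the expected commitment regret on $\mathcal G$ by $O(T\epsilon^2+n_{\rm lib}d/\epsilon^2)$.

The complement of $\mathcal G$ contributes at most $2$. Altogether,

$$\mathbb ER_T=\tilde O\Big(T\epsilon^2+\frac{SG^2+n_{\rm lib}d^2}{\epsilon^2}\Big).$$

By (2), the fraction is at most $SG\sqrt N+d\sqrt{n_{\rm lib}T}$. Together with (E.1), this proves (1).

The two trees have $O(n_{\rm lib}^k)$ nodes in total. Each task requires polynomially many standard linear-algebra operations per node, which gives the running time. ■

**Unknown $M$.** Run IRLT with guesses $M'=1,2,4,\dots$, restarting whenever a tree becomes full. Assumption 1 was used only to show that the trees do not fill. Each run therefore satisfies the bound with $M'$ in place of $M$, and on $\mathcal G$ a run with $M'\ge M$ never ends. A completed run contains at least $M'$ tasks, so there are $O(\ln(2S))$ runs. Thus (1) still holds.

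## F. Proof of Theorem 2

Let $r'=r-1$ and $g=\max\{M,r'\}$. Set aside one coordinate $e_0$ and $M$ disjoint blocks of $r'$ further coordinates. Let $V_m$ be spanned by $e_0$ and block $m$, and let $P_m$ project onto that block.

Define $\zeta$ by $N\zeta^4=cr'g$, where $c$ is a small absolute constant, and put $B=N\zeta^2$. Since $N\ge r'g$ and $Mr$ is large, we have $\zeta\le1/5$ and $B\ge2$, and $g$ is as large a constant as we wish.

Consider one task. Draw $m$ uniformly, draw $\vartheta\sim\mathcal N(0,(\zeta^2/r')P_m)$, and set $\theta=e_0/2+\vartheta$. The event $\mathcal B=\{\zeta/10\le\|\vartheta\|\le4\zeta\}$ has probability at least $3/4$. Indeed, its two tails have probability at most $\sqrt{e/100}$ and $1/16$, by the chi-square Chernoff bound and Markov's inequality. On $\mathcal B$ we have $1/2\le\|\theta\|\le1$.

Let $x_t'$ be $x_t$ with its $e_0$ coordinate removed. Let $\tau$ be the last $t\le N$ with $\sum_{i\le t}\|x_i'\|^2\le B$, and put $v=\sum_{t\le\tau}x_t'$. Whether $t\le\tau$ is known before $y_t$ is observed. Hence $v$ depends only on the agent's randomness and the first $\tau$ rewards.

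Let $\mathcal C=\{\langle v,\vartheta\rangle>\|v\|\|\vartheta\|/2\}$. We claim that $\Pr(\mathcal B\cap\mathcal C)\le1/4$.

*Case $M\ge r'$.* Let $\mathbb P_m$ be the law of the stopped history given $m$, and let $\mathbb P_0$ be its law when $\vartheta=0$. Convexity and the chain rule for relative entropy give

$$\frac1M\sum_m\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le\frac{\zeta^2}{2r'M}\,\mathbb E_0\sum_{t\le\tau}\|x_t'\|^2\le\frac c2.$$

The event $\mathcal C$ implies $\|P_mv\|>\|v\|/2$. For any given $v$, this holds for fewer than four blocks. Pinsker's inequality yields $\Pr(\mathcal C)\le4/M+\sqrt c/2\le1/4$.

*Case $M<r'$.* Condition on $m$, and put $\sigma^2=\zeta^2/r'$. Given the stopped history, $\vartheta$ is Gaussian on block $m$, with some mean $\mu$ and covariance $\Sigma=(\sigma^{-2}I+\Lambda)^{-1}$. Here $\Lambda$ is the design matrix on that block, so $\operatorname{tr}\Lambda\le B$. Therefore

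$$\mathbb E\|\mu\|^2=\mathbb E\operatorname{tr}(\sigma^2I-\Sigma)\le\sigma^4B=c\zeta^2.$$

Since $\Sigma\preceq\sigma^2I$, it follows that $\mathbb E\langle v/\|v\|,\vartheta\rangle^2\le(c+1/r')\zeta^2$, where $v/\|v\|$ is read as zero if $v=0$. On $\mathcal B\cap\mathcal C$, this inner product exceeds $\zeta/20$. Markov's inequality gives $\Pr(\mathcal B\cap\mathcal C)\le400(c+1/r')\le1/4$.

Thus $\mathcal B\setminus\mathcal C$ has probability at least $1/2$. On this event, put $h=\vartheta/\|\theta\|$. The regret of round $t$ is at least

$$\frac{\|\theta\|}2\Big\|x_t-\frac\theta{\|\theta\|}\Big\|^2\ge\frac14\|x_t'-h\|^2.$$

Moreover, the Cauchy–Schwarz and AM–GM inequalities give

$$2\langle v,h\rangle\le\|v\|\|h\|\le\frac12\Big(\sum_{t\le\tau}\|x_t'\|^2+\tau\|h\|^2\Big).$$

The regret of the task is therefore at least $\frac18\big(\sum_{t\le\tau}\|x_t'\|^2+\tau\|h\|^2\big)$. If $\tau=N$, the second term in parentheses is at least $B/100$. If $\tau<N$, the first exceeds $B-1\ge B/2$.

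Under the prior conditioned on $\mathcal B$, the expected regret of one task is consequently $\Omega(B)$, and

$$B=\sqrt{cr'gN}=\Omega\big((\sqrt{Mr}+r)\sqrt N\big).$$

Draw the $S$ tasks independently from this conditioned prior. Earlier tasks then supply only independent randomness, so the bound applies to each task. Summing completes the proof. ■
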